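# Time reversal of diffusion condensation and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion condensation coarse-grains a dataset by repeatedly averaging it with a diffusion operator built from the data themselves. Existing theory follows this process forward, toward its collapse. We ask whether it can be run backward, that is, whether a condensed dataset determines the dataset it came from. The answer depends on the dimension. For the row-normalized Gaussian kernel in dimension at most three, a condensation step is a homeomorphism of the space of datasets, for every bandwidth and every number of points. From dimension 21 on this is false, and an open set of datasets has at least three preimages. The positive result characterizes the Gaussian step: any other radial kernel, any Coifman–Lafon density normalization, or any higher power of the operator loses information already in the plane. Bistochastic normalization, in contrast, makes the Gaussian step invertible in every dimension. Our main tool is an identity that reduces positivity of the linearized step to the inequality between the trace, rank and Frobenius norm of a matrix.

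## 1. Introduction

A diffusion operator turns pairwise affinities between data points into a random walk [6]. Applied to the coordinates of the data, it moves each point to a weighted average of its neighbors. Diffusion condensation [2] rebuilds the operator after every such move. This produces a sequence of increasingly coarse datasets, which has been used for multiscale clustering and visualization [14]. Huguet et al. [10] gave geometric and spectral conditions under which the sequence shrinks to a point, and described it through persistent homology and condensation homology.

The process is usually understood as discarding detail. In this paper we ask whether anything is in fact discarded. For a fixed operator the question is easy, because a Gaussian kernel matrix on distinct points is invertible. In condensation, however, the operator is built from the very dataset that we want to recover. Undoing one step means solving the nonlinear system $\mathbf P(X)X=Y$ for $X$. We show that for the Gaussian kernel the solution is always unique in dimensions one, two and three, and that uniqueness fails in dimension 21. We also show that the usual modifications of the algorithm destroy uniqueness in dimension two.

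Section 2 gives the setup and states the results. Section 3 proves reversibility, and Section 4 constructs the high-dimensional counterexamples. Section 5 treats the other kernels, normalizations and diffusion times.

## 2. Diffusion condensation and its inverse problem

### 2.1. Notation and setup

A dataset is a tuple $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, also viewed as an $N\times d$ matrix. Repeated points are allowed. A *scheme* consists of

- a continuous profile $\kappa:[0,\infty)\to(0,1]$ that is $C^1$ on $(0,\infty)$ and has $\kappa(0)=1$,
- a density normalization exponent $\beta\in[0,1]$, and
- an integer diffusion time $\tau\ge1$.

It defines
$$
\mathbf K_{ij}=\kappa(\|x_i-x_j\|),\qquad q_i=\sum_j\mathbf K_{ij},\qquad
\mathbf P_{ij}=\frac{\mathbf K_{ij}\,q_j^{-\beta}}{\sum_l\mathbf K_{il}\,q_l^{-\beta}},\qquad F(X)=\mathbf P^\tau X .
$$
We write $F(X)=(y_1,\dots,y_N)$. This covers the Gaussian, Laplace, $\alpha$-decay and density-normalized kernels of [10]. The remaining kernel of [10], the box kernel, plainly loses information, since it sends any two nearby points to their midpoint.

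The *plain Gaussian scheme* has $\kappa(r)=e^{-r^2/\epsilon}$, $\beta=0$ and $\tau=1$. When studying a single Gaussian step we rescale the data so that $\epsilon=2$.

The condensation process is $X_{t+1}=F_t(X_t)$, where $F_t$ uses a bandwidth $\epsilon_t$. Throughout, the bandwidths are known and the optional merging of nearby points is switched off.

**Definition 2.1.** A scheme is *reversible* in $\mathbb R^d$ if $F$ is a homeomorphism of $(\mathbb R^d)^N$ for every $N$. It is *irreversible* in $\mathbb R^d$ if $F(X)=F(X')$ for two datasets that are not reorderings of one another.

Irreversibility in one dimension implies irreversibility in all higher ones.

### 2.2. Related work and open questions

For $\beta=0$ and $\tau=1$, the map $F$ is the blurring mean shift update [8, 5]. Its theory concerns forward convergence, including the cubic collapse of Gaussian data; see the survey [4].

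Two lines of work come closer to our question. The first holds the dataset fixed and studies how individual points move. Hendrickx [9] characterized the kernels that preserve the order of points on a line. Carlsson and Carlsson [3] used convexity to show that the Gaussian mean shift map of a fixed dataset is injective on the affine hull of that dataset. These results compare two points of one dataset, whereas we must compare two datasets with different operators.

The second line concerns self-attention, of which the plain Gaussian step is an instance. Kim, Papamakarios and Mnih [13] and Vuckovic et al. [19] obtain invertible residual layers $X\mapsto X+cF(X)$ by making $cF$ a contraction. The bounds of [13] allow $c$ of order $1/\log N$. Such arguments say nothing about $F$ itself, which corresponds to $c\to\infty$. Sander et al. [17] showed that bistochastic attention is the gradient of an entropic transport energy, an idea that we use in Section 3.1.

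We know of no earlier answer to either of the following questions. Does a condensed dataset determine its past? Which choices in the algorithm decide this?

### 2.3. Theoretical contributions

**Theorem 2.2.**

1. *The plain Gaussian scheme is reversible in $\mathbb R^d$ for $d\le3$.*
2. *It is irreversible in $\mathbb R^d$ for $d\ge21$.*
3. *Every other scheme is irreversible in $\mathbb R^d$ for all $d\ge2$.*

The three parts are proved in Theorems 3.2, 4.1 and 5.1. Thus, up to bandwidth, exactly one scheme is reversible in dimensions two and three, and none is from dimension 21 on. Proposition 3.1 shows that the dependence on dimension disappears when row normalization is replaced by bistochastic normalization.

### 2.4. Elementary properties of the Gaussian step

**Lemma 2.3.** *For the plain Gaussian scheme in any dimension:*

(a) *$F-\mathrm{id}$ is bounded. Hence $F$ is proper, has Brouwer degree one, and is onto.*

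(b) *Let $f\in\mathbb R^N$ satisfy $f_i=f_j$ whenever $x_i=x_j$. If $\mathbf Kf=0$, then $f=0$. Moreover, $X$ and $F(X)$ have the same affine hull.*

(c) *If $y_i=y_j$, then $x_i=x_j$.*

*Proof.* (a) Since $q_i\ge1$, we have $\|y_i-x_i\|\le N\sup_r re^{-r^2/2}$.

(b) After grouping equal points, the first claim follows from the positive definiteness of the Gaussian kernel matrix on distinct points. If an affine function $\ell$ vanishes at every $y_i$, then $f_j=\ell(x_j)$ satisfies $\mathbf Kf=0$. So $\ell$ vanishes at every $x_j$. The converse is clear.

(c) This is the argument of [3]. We have $y_i=\nabla\Phi(x_i)$ for $\Phi(z)=\log\sum_l e^{\langle z,x_l\rangle-\|x_l\|^2/2}$. The second derivative of $\Phi$ in the direction $x_i-x_j$ is the variance of $\langle x_l,x_i-x_j\rangle$ under a strictly positive distribution on $l$. It is positive if $x_i\ne x_j$, and then $\langle y_i-y_j,x_i-x_j\rangle>0$. ∎

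By (c), two reorderings of a dataset with the same image are equal. By (a), $F$ is a homeomorphism as soon as it is injective. The plain Gaussian scheme is therefore either reversible or irreversible in each dimension. Theorem 2.2 then gives a *critical dimension* $d_*$, with $3\le d_*\le20$, such that the scheme is reversible exactly when $d\le d_*$. We do not determine $d_*$.

## 3. Reversibility of the condensation process

We begin with bistochastic operators, for which the inverse problem is convex. We then turn to row normalization, where the dimension enters.

### 3.1. The bistochastic process

By Sinkhorn's theorem [18], there is a unique positive vector $w$ such that $\mathbf A_{ij}=w_iw_j\mathbf K_{ij}$ is bistochastic. Here $\mathbf K$ is the Gaussian kernel matrix of $X$.

**Proposition 3.1.** *In every dimension, $X\mapsto\mathbf AX$ is a homeomorphism of $(\mathbb R^d)^N$. The preimage of $Y$ is the unique minimizer of the strictly convex function $\Psi(X)-\langle X,Y\rangle$, where*
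$$
\Psi(X)=\max_{W\text{ bistochastic}}E(X,W),\qquad E(X,W)=\tfrac12\sum_{i,j}W_{ij}\big(\langle x_i,x_j\rangle-\log W_{ij}\big).
$$

*Proof.* We can write $\log\mathbf A_{ij}=\langle x_i,x_j\rangle+c_i+c_j$. For bistochastic $W$ this gives
$$
E(X,W)=-\sum_ic_i-\tfrac12\mathrm{KL}(W\|\mathbf A),\qquad \mathrm{KL}(W\|\mathbf A)=\sum_{i,j}W_{ij}\log\frac{W_{ij}}{\mathbf A_{ij}} .
$$
So $\mathbf A$ is the unique maximizer, and it depends continuously on $X$. For a second dataset $X'$ with matrix $\mathbf A'$, we get $\Psi(X')=E(X',\mathbf A)+\frac12\mathrm{KL}(\mathbf A\|\mathbf A')$. Expanding the first term,
$$
\Psi(X')-\Psi(X)-\langle\mathbf AX,X'-X\rangle=\tfrac12\langle\mathbf A(X'-X),X'-X\rangle+\tfrac12\mathrm{KL}(\mathbf A\|\mathbf A').
$$
Both terms on the right are nonnegative, because $\mathbf A$ is positive semidefinite.

Suppose both vanish. Then $\mathbf A=\mathbf A'$ and $\mathbf A(X'-X)=0$. Since $\mathbf K_{ij}^2=\mathbf A_{ij}^2/(\mathbf A_{ii}\mathbf A_{jj})$, the two datasets have the same pairwise distances. So $X'-X$ is constant on each group of equal points of $X$, and so is $w$, because $w_i=1/(\mathbf Kw)_i$. Lemma 2.3(b) now gives $X'=X$.

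Thus $\Psi$ is strictly convex with gradient $\mathbf AX$, and this gradient is injective. Finally, $w_i^2=\mathbf A_{ii}\le1$, so $\mathbf A_{ij}\le\mathbf K_{ij}$. As in Lemma 2.3(a), the map is proper and onto. ∎

### 3.2. The row-normalized process

From here to the end of Section 4, $F$ is the plain Gaussian step. The stationary distribution of $\mathbf P$ now changes with $X$, and the previous argument no longer applies.

**Theorem 3.2.** *Let $d\le3$. For every $N$, the map $F$ is a homeomorphism of $(\mathbb R^d)^N$, and $F+\eta\,\mathrm{id}$ is a diffeomorphism for every $\eta>0$. In any ambient dimension, a dataset $X$ whose affine hull has dimension at most three is the only preimage of $F(X)$.*

The proof needs two lemmas about the Jacobian $J=DF(X)$. For a variation $\xi=(\xi_1,\dots,\xi_N)$, the derivative of $\log\mathbf K_{ij}$ is $\langle x_j-x_i,\xi_i-\xi_j\rangle$. Therefore
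$$
(J\xi)_i=C_i\xi_i+\sum_j\mathbf P_{ij}\big[\xi_j+(x_j-y_i)\langle x_i-x_j,\xi_j\rangle\big],\qquad
C_i=\sum_j\mathbf P_{ij}(x_j-y_i)(x_j-y_i)^{\mathsf T}. \tag{3.1}
$$
We test $J$ in the degree-weighted inner product, and set
$$
Q(\xi)=\sum_iq_i\langle\xi_i,(J\xi)_i\rangle,\qquad B_{ij}=\langle\xi_i,x_j-y_i\rangle .
$$
The matrix $B$ has rank at most $d+1$, however large $N$ is.

To exploit this, we write $\mathbf K$ as a Gram matrix of *positive* functions on $\mathbb R^d$:
$$
g_i(u)=(2/\pi)^{d/4}e^{-\|u-x_i\|^2},\qquad \int g_ig_j\,du=\mathbf K_{ij}.
$$
Define
$$
M(u)_{ij}=\sqrt{g_i(u)g_j(u)}\,B_{ij},\qquad \dot g_j(u)=2\langle\xi_j,u-x_j\rangle g_j(u),\qquad h=\sum_j\dot g_j .
$$
Note that $M(u)$ has the same rank as $B$.

**Lemma 3.3.** *In every dimension,*
$$
Q(\xi)=\int_{\mathbb R^d}\Big[\big(h+\tfrac12\operatorname{tr}M\big)^2+\|M\|_F^2-\tfrac14(\operatorname{tr}M)^2\Big]du. \tag{3.2}
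$$
*In particular,*
$$
Q(\xi)\ge\sum_iq_i\langle\xi_i,C_i\xi_i\rangle-\tfrac14\sum_{i,j}\mathbf K_{ij}B_{ii}B_{jj}. \tag{3.3}
$$

*Proof.* By (3.1),
$$
Q(\xi)=\sum_iq_i\langle\xi_i,C_i\xi_i\rangle+\sum_{i,j}\mathbf K_{ij}\big[\langle\xi_i,\xi_j\rangle+B_{ij}\langle x_i-x_j,\xi_j\rangle\big].
$$
The first sum equals $\sum_{i,j}\mathbf K_{ij}B_{ij}^2=\int\|M\|_F^2$.

The function $\dot g_j$ is the derivative of $g_j$ as its center moves along $\xi_j$. Differentiating the Gram identity with respect to one center, and then the other, gives
$$
\int g_i\dot g_j=\mathbf K_{ij}\langle x_i-x_j,\xi_j\rangle,\qquad
\int\dot g_i\dot g_j=\mathbf K_{ij}\big[\langle\xi_i,\xi_j\rangle+\langle\xi_i,x_j-x_i\rangle\langle x_i-x_j,\xi_j\rangle\big].
$$
We have $B_{ij}=\langle\xi_i,x_j-x_i\rangle+B_{ii}$ and $\operatorname{tr}M=\sum_iB_{ii}g_i$. So the second sum equals $\int h^2+\int h\operatorname{tr}M$. Completing the square gives (3.2), and dropping the square gives (3.3). ∎

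**Lemma 3.4.** *If $d\le3$, then $Q(\xi)\ge0$. If moreover $X$ affinely spans $\mathbb R^d$, then $Q(\xi)>0$ for $\xi\ne0$.*

*Proof.* Let $\Pi(u)$ be the orthogonal projection onto the column space of $M(u)$. By Cauchy–Schwarz,
$$
(\operatorname{tr}M)^2=\langle\Pi,M\rangle_F^2\le\operatorname{rank}(M)\,\|M\|_F^2\le(d+1)\|M\|_F^2\le4\|M\|_F^2 .
$$
So the integrand in (3.2) is nonnegative.

Suppose $Q(\xi)=0$. The integrand is continuous, so equality holds above for every $u$, and $M(u)$ is a scalar multiple of $\Pi(u)$. The matrix $B$ is congruent to $M(u)$. It is therefore symmetric and either positive or negative semidefinite.

By the definition of $y_i$, we have $\sum_j\mathbf K_{ij}B_{ij}=0$ for each $i$. With $g=(g_1,\dots,g_N)^{\mathsf T}$, summing over $i$ gives $\int g^{\mathsf T}Bg\,du=0$. Semidefiniteness forces $Bg(u)=0$ for all $u$, and hence $B\mathbf K=\int Bgg^{\mathsf T}du=0$. Applying Lemma 2.3(b) to each row of $B$ gives $B=0$. Thus each $\xi_i$ is orthogonal to all differences $x_j-x_l$. If these span $\mathbb R^d$, then $\xi=0$. ∎

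*Proof of Theorem 3.2.* Let $d\le3$ and $F_\eta=F+\eta\,\mathrm{id}$ with $\eta>0$. By Lemma 3.4, the Jacobian of $F_\eta$ is invertible everywhere. By Lemma 2.3(a), $F_\eta$ is proper. A proper local diffeomorphism of Euclidean space is a diffeomorphism, by Hadamard's theorem.

Now suppose $F(X)=F(X')$ in any ambient dimension, where the affine hull of $X$ has dimension at most three. By Lemma 2.3(b), $X'$ has the same affine hull. If this hull is a point, then $X=X'$. Otherwise we restrict to it, and may assume that $X$ spans $\mathbb R^d$ with $d\le3$.

Then $DF(X)$ is invertible by Lemma 3.4. By the implicit function theorem, for small $\eta$ the equation $F_\eta(Z)=F_\eta(X')$ has a solution $Z_\eta$, with $Z_\eta\to X$ as $\eta\to0$. For $\eta>0$, injectivity of $F_\eta$ gives $Z_\eta=X'$. Hence $X=X'$.

For $d\le3$, the map $F$ is thus a proper continuous bijection, and so a homeomorphism. ∎

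Composing steps gives the following.

**Corollary 3.5.** *Let $d\le3$ and fix any bandwidth schedule. For each $t$, the map $X_0\mapsto X_t$ is a homeomorphism. In particular, a single snapshot $X_t$ determines the whole trajectory, and with it every earlier persistence diagram and the condensation homology of [10] at every threshold.*

**Remark 3.6.** For $d\le 3$, Theorem 3.2 also makes the residual layer $X\mapsto X+cF(X)$ invertible for all $c>0$ and all $N$, with no contraction hypothesis.

**Remark 3.7.** Reversal is poorly conditioned. Two points at distance $r$ are sent to distance $r\tanh(r^2/4)\sim r^3/4$. So the inverse of $t$ steps cannot have a Hölder exponent above $3^{-t}$. In dimension at most three, the plain Gaussian process loses information only through rounding and merging.

## 4. Irreversibility of the condensation process in high dimensions

Some restriction on the dimension in Theorem 3.2 is necessary.

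**Theorem 4.1.** *For every $d\ge21$ there are an $N$ and a nonempty open set of datasets in $(\mathbb R^d)^N$, each of which has at least three preimages under $F$. Each preimage consists of distinct points, and no two are reorderings of one another.*

The examples consist of a heavy center surrounded by a light shell. In high dimensions, most points of the shell are nearly orthogonal to each other. Enlarging the shell then weakens their mutual affinities faster than their affinity to the center, so a larger shell can have a smaller image.

### 4.1. A symmetric example

Let $\sigma$ be a finite measure on the unit sphere with mean zero. Assume that, for $\omega$ in its support,
$$
\phi(s)=\int e^{s\langle\omega,\omega'\rangle}d\sigma(\omega')
$$
does not depend on $\omega$, and that $\int e^{s\langle\omega,\omega'\rangle}\omega'\,d\sigma(\omega')$ is parallel to $\omega$. This vector then equals $\phi'(s)\omega$.

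Put mass $m$ at the origin and spread $\sigma$ over the sphere of radius $r$. One step fixes the origin and sends $r\omega$ to $R(r)\omega$, where
$$
R(r)=\frac{r\,\phi'(r^2)}{me^{r^2/2}+\phi(r^2)} . \tag{4.1}
$$
With $s=r^2$, we have $mR'(r)\to e^{-s/2}\,[(1-s)\phi'(s)+2s\phi''(s)]$ as $m\to\infty$. Taking $s=7$,
$$
\frac{\phi''(7)}{\phi'(7)}<\frac37\quad\Longrightarrow\quad R'(\sqrt7)<0\ \text{ for all large }m. \tag{4.2}
$$

For a finite example, let $\sigma$ be counting measure on the 196560 normalized minimal vectors of the Leech lattice in $\mathbb R^{24}$. They form a spherical 11-design. The inner products with a fixed vector are $\pm1,\pm\frac12,\pm\frac14,0$, and each value has multiplicity $1$, $4600$, $47104$, $93150$ respectively [7]. On these seven values the exponential agrees with a polynomial of degree six, so the design property gives the required symmetry. Here
$$
\phi(s)=2\cosh s+9200\cosh(s/2)+94208\cosh(s/4)+93150,\qquad \phi''(7)/\phi'(7)=0.396\ldots<3/7 .
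$$
For a large integer $m$, the positive function $R$ thus decreases somewhere, while $R(0^+)=0$ and $R(\infty)=\infty$. So three different radii give the same condensed dataset. These three datasets are dilates of one another, and they have different persistence diagrams.

### 4.2. The general construction

In dimension 21 we use the uniform measure on the sphere. Discretizing it breaks the symmetry, so we must control all variations, and not only the dilation. Inequality (3.3) provides this control. We need one numerical fact, proved in Appendix A.

**Lemma 4.2.** *For the uniform probability measure $\sigma$ on the unit sphere $\mathbb S\subset\mathbb R^{21}$,*
$$
\frac14<\frac{\phi''(7)}{\phi'(7)}<\frac37 .
$$

*Proof of Theorem 4.1.* We construct a dataset at which $\det DF<0$. Take $d=21$, $s=7$ and $r=\sqrt7$.

*(a) A continuous dataset.* For an integer $m$, let $\Omega=[0,m]\sqcup\mathbb S$, with Lebesgue measure on the interval and $\sigma$ on the sphere. Given a bounded measurable $x:\Omega\to\mathbb R^d$, we define $\mathbf K,q,\mathbf P,y,C,B$ and $Q$ as before, with sums replaced by integrals over $\Omega$. Formula (3.1) defines a bounded operator $J[x]$ on $L^2(\Omega;\mathbb R^d)$. By Fubini's theorem, the proof of (3.3) is unchanged.

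Let $x=0$ on the interval and $x(\omega)=r\omega$ on the sphere, and write $J=J[x]$. On the sphere, $q=me^{-s/2}+e^{-s}\phi(s)$ is constant, and $y(\omega)=R\omega$ with $0<R<r$. Differentiating along dilations gives
$$
Jx=\lambda x,\qquad\lambda=R'(r).
$$
By (4.2) and Lemma 4.2, $\lambda<0$ for large $m$.

*(b) Positivity on the other variations.* Let $\xi$ be orthogonal to $x$ in the $q$-weighted inner product. On the sphere write $\xi(\omega)=f(\omega)\omega+\xi^{\rm tan}(\omega)$ with $\xi^{\rm tan}(\omega)\perp\omega$. Orthogonality to $x$ means $\int f\,d\sigma=0$.

On the interval, $qC=(s/d)e^{-s/2}\,\mathrm{Id}$ and $B_{ii}=0$. On the sphere, $B_{\omega\omega}=(r-R)f(\omega)$, and rotational symmetry gives
$$
\begin{aligned}
qC(\omega)&=se^{-s}\int e^{s\langle\omega,\omega'\rangle}\omega'\omega'^{\mathsf T}d\sigma(\omega')-qR^2\omega\omega^{\mathsf T}\\
&=\big(se^{-s}\phi''(s)-qR^2\big)\omega\omega^{\mathsf T}+c_1(\mathrm{Id}-\omega\omega^{\mathsf T})
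\end{aligned}
$$
with $c_1>0$. By (4.1), $qR^2=O(1/m)$.

By the Funk–Hecke formula [1], the kernel $e^{s\langle\omega,\omega'\rangle}$ acts on spherical harmonics of degree $\ell$ by the scalar $\Gamma(d/2)(2/s)^{d/2-1}I_{\ell+d/2-1}(s)$. The modified Bessel function $I_\nu(s)$ is positive and decreasing in $\nu\ge0$ [16, §10.37]. The scalar for $\ell=1$ is $\phi'(s)$. Since $f$ has mean zero and $(r-R)^2\le s$,
$$
\iint\mathbf K_{ij}B_{ii}B_{jj}\le se^{-s}\phi'(s)\,\|f\|^2 .
$$
Now (3.3) yields
$$
Q(\xi)\ge\Big[se^{-s}\big(\phi''(s)-\tfrac14\phi'(s)\big)-qR^2\Big]\|f\|^2+c_1\|\xi^{\rm tan}\|^2+\frac sd e^{-s/2}\|\xi\|^2_{L^2[0,m]} .
$$
By Lemma 4.2, we can fix $m$ so that the bracket is positive and $\lambda<0$. Then $Q(\xi)\ge c\int q\|\xi\|^2$ on $x^\perp$ for some $c>0$.

With respect to $\mathbb Rx\oplus x^\perp$, the operator $J$ is block triangular. Its diagonal blocks are $\lambda$ and the compression of $J$ to $x^\perp$. By the Lax–Milgram lemma, this compression has its spectrum in $\operatorname{Re}z\ge c$. So the spectrum of $J$ in $\operatorname{Re}z\le0$ consists of the algebraically simple eigenvalue $\lambda$.

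*(c) Discretization.* Partition $\mathbb S$ into $n$ cells of measure $1/n$ whose maximal diameter tends to zero as $n\to\infty$ [15]. Partition $[0,m]$ into $mn$ equal intervals. Let $x^{(n)}$ be constant on each cell, equal to one of the values of $x$ there. Its values form a dataset $X^{(n)}$ of $N=(m+1)n$ points.

Since $x^{(n)}\to x$ uniformly, the multiplier and the integral kernel in (3.1) converge uniformly. Hence $J[x^{(n)}]\to J$ in operator norm. Under norm convergence the spectrum is upper semicontinuous, and the Riesz projection of an isolated eigenvalue keeps its rank [12, Ch. IV, §3]. So for large $n$, the spectrum of $J[x^{(n)}]$ in $\operatorname{Re}z\le0$ is one algebraically simple eigenvalue near $\lambda$. It is real because the operator is real.

The operator $J[x^{(n)}]$ preserves two complementary subspaces. On functions with mean zero on each cell, it multiplies by the positive semidefinite matrices $C_i$. On functions constant on each cell, it is exactly $DF(X^{(n)})$. So $DF(X^{(n)})$ has one simple negative eigenvalue, and its other eigenvalues have positive real part. Its determinant is negative.

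After a small perturbation, we obtain a dataset $X$ of distinct points with $\det DF(X)<0$. Embedding $X$ in $\mathbb R^d$ with $d>21$ adds $d-21$ diagonal blocks $\mathbf P$ to the Jacobian, by (3.1). Since $\det\mathbf P>0$, the determinant stays negative.

*(d) Counting preimages.* By Sard's theorem, there is a regular value $Y$ near $F(X)$ that consists of distinct points and has a preimage of negative Jacobian. The signs of the Jacobians at its preimages sum to $\deg F=1$, so there are at least three preimages. They persist for all nearby $Y$, by the inverse function theorem.

Equal points have equal images, so each preimage consists of distinct points. A permutation carrying one preimage to another would fix $Y$, and must therefore be the identity. ∎

**Remark 4.3.** The number of preimages can be exponential in the number of points. Take $k$ translated copies of $Y$. As their separation tends to infinity, $F$ converges in $C^1$, near each choice of preimages for the copies, to the product of the $k$ separate maps. Their union therefore eventually has at least $3^k$ preimages.

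## 5. Irreversibility of other condensation processes

**Theorem 5.1.** *Every scheme other than the plain Gaussian one is irreversible in $\mathbb R^2$.*

The idea is to add one light point to a heavy dataset and to look for a fold in the motion of that point. Let $\mathcal C_n$ be the connected space of $n$-tuples of distinct points in the plane. For $Z\in\mathcal C_n$ with operator $\mathbf P$ and degrees $q_j$, set $Z'=\mathbf P^{\tau-1}Z$. For $x\notin Z$ define
$$
p_j(x)=\frac{\kappa(\|x-z_j\|)\,q_j^{-\beta}}{\sum_l\kappa(\|x-z_l\|)\,q_l^{-\beta}},\qquad \psi_j(x)=\nabla_x\log\kappa(\|x-z_j\|).
$$
Write $[a,b,c]=\det(b-a,c-a)$, and let
$$
\Delta_Z(x)=\sum_{i<j<k}p_ip_jp_k\,[z_i',z_j',z_k']\,[\psi_i,\psi_j,\psi_k]. \tag{5.1}
$$

**Lemma 5.2.** *Suppose a scheme is not irreversible in $\mathbb R^2$. Then $F$ is an open map on each $\mathcal C_n$, and no function $\Delta_Z$ takes both a positive and a negative value.*

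*Proof.* Apply $F$ to $L$ copies of each $z_j$ together with one copy of $x$. Recording the images of the $n+1$ locations defines a $C^1$ map $F_L$ on $\mathcal C_{n+1}$.

The hypothesis makes $F$ on $\mathcal C_n$ and $F_L$ on $\mathcal C_{n+1}$ locally injective. By invariance of domain, they are local homeomorphisms. In particular $F$ is open, so $\det DF\ne0$ on a dense subset of $\mathcal C_n$ by Sard's theorem. A local homeomorphism on a connected domain has constant orientation, so $\det DF_L$ does not take both signs.

The walk on the $n+1$ locations is the one obtained by giving them weights $(1,\dots,1,1/L)$. Its transition matrix is $C^1$ in the locations and in the last weight, including at weight zero. Hence, locally in $C^1$ as $L\to\infty$,
$$
F_L(Z,x)\to(F(Z),T_Z(x)),\qquad T_Z(x)=\sum_jp_j(x)z_j' .
$$
Since $\nabla p_j=p_j(\psi_j-\sum_lp_l\psi_l)$, the matrix $DT_Z$ is the cross-covariance of $z'_j$ and $\psi_j$ under $p$. By the Cauchy–Binet formula,
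$$
\det DT_Z=\det\sum_jp_j\begin{pmatrix}1\\z_j'\end{pmatrix}\begin{pmatrix}1\\\psi_j\end{pmatrix}^{\!\mathsf T}=\Delta_Z .
$$
Thus $\det DF_L(Z,x)\to\det DF(Z)\,\Delta_Z(x)$. If $\Delta_Z$ took both signs, we could perturb $Z$ so that this persists and $\det DF(Z)\ne0$. Then $\det DF_L$ would take both signs for large $L$, a contradiction. ∎

Density normalization needs a different construction, given in Appendix B.

**Lemma 5.3.** *The Gaussian scheme with $\tau=1$ and $0<\beta\le1$ is irreversible already in $\mathbb R$.*

*Proof of Theorem 5.1.* Assume the scheme is not irreversible in the plane. We show that it is the plain Gaussian scheme.

*(a) The kernel is Gaussian.* Put $\gamma(r)=-\kappa'(r)/(r\kappa(r))$, so that $\psi_j=\gamma(\|z_j-x\|)(z_j-x)$. Suppose $\gamma$ is not constant. By continuity, it takes two different nonzero values at some $r_1<r_2$. Let $b=\sqrt{r_2^2-r_1^2}$, and consider
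$$
Z^0=\big((-b,0),(0,0),(b,0)\big),\qquad x^\pm=(0,\pm r_1).
$$
At $x^\pm$ we have
$$
[\psi_1,\psi_2,\psi_3]=\pm2br_1\,\gamma(r_2)\big(\gamma(r_1)-\gamma(r_2)\big).
$$
These two numbers are nonzero with opposite signs, and this persists for $Z$ near $Z^0$. Since $F$ is open, we can choose such a $Z$ for which $F(Z)=\mathbf PZ'$ is not collinear. Then $Z'$ is not collinear either. By (5.1), $\Delta_Z$ takes both signs, contradicting Lemma 5.2.

So $\gamma$ is constant and $\kappa(r)=e^{-\gamma r^2/2}$, with $\gamma\ge0$ because $\kappa\le1$. If $\gamma=0$, every point is sent to the mean, which is irreversible. Hence the kernel is Gaussian, and we rescale to $\gamma=1$. Now $[\psi_i,\psi_j,\psi_k]=[z_i,z_j,z_k]$.

*(b) The diffusion time is one.* Suppose $\tau\ge2$. Take $z_j=(j,\delta f_j)$ for $j=1,\dots,4$, where $f=(0,\eta,0,1)$. Let $V$ be the $4\times3$ matrix with rows $(1,j,f_j)$, and let $V_{ijk}$ denote its minor on rows $i,j,k$.

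At $\delta=0$, the operator $\mathbf P_0$ has entries $a_ie^{ij}b_j$ with $a_i,b_j>0$. All minors of the matrix $(e^{ij})$ are positive [11]. By Cauchy–Binet, so are all minors of $\mathbf P_0^{\tau-1}$. For $v\le0$, as $\delta\to0$,
$$
\delta^{-2}\Delta_Z(v,0)\to D(v):=\sum_{i<j<k}p_ip_jp_k\,(\mathbf P_0^{\tau-1}V)_{ijk}\,V_{ijk},\qquad p_j\propto b_je^{jv}.
$$

At $\eta=0$ we have $V_{123}=0$ and $V_{ij4}=j-i>0$. So all $(\mathbf P_0^{\tau-1}V)_{ijk}$ are positive by Cauchy–Binet, and $D(0)>0$. Fix $\eta>0$ small enough to preserve these strict inequalities. Then $V_{123}=-2\eta<0$.

As $v\to-\infty$, the term with indices $1,2,3$ dominates, so $D(v)<0$ for some $v$. For small $\delta$, the function $\Delta_Z$ therefore takes both signs, contradicting Lemma 5.2.

*(c) There is no density normalization.* This is Lemma 5.3. ∎

## 6. Discussion

Convergence to a point and loss of information are separate properties of diffusion condensation. In dimensions two and three, the plain Gaussian process retains its entire past at every finite time, and no other scheme does. In high dimensions even this process can identify different datasets. The failure occurs on an open set, so it cannot be removed by assuming general position. When an invertible multiscale representation is wanted in arbitrary dimension, the bistochastic process supplies one, and each step is undone by convex minimization.

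The main question left open is the value of $d_*$. Our results do not decide the plain Gaussian case for $4\le d\le20$. The proof of Lemma 3.4 discards the square in (3.2) and bounds the remaining terms separately for each $u$, so it may well have room for improvement. It also remains to classify the reversible schemes on the line, and to find the optimal modulus of continuity of the inverse in Theorem 3.2.

## Appendix A. Proof of Lemma 4.2

The moments of a coordinate on the sphere give $\phi(s)=\sum_{k\ge0}(s^2/4)^k/\big(k!\,(d/2)_k\big)$, where $(\cdot)_k$ is the rising factorial. Differentiating and setting $d=21$ and $s=7$,
$$
\phi'(7)=\frac13\sum_{k\ge0}b_k,\qquad 7\phi''(7)=\frac13\sum_{k\ge0}(2k+1)b_k,\qquad b_0=1,\quad\frac{b_k}{b_{k-1}}=\frac{49}{2k(21+2k)} .
$$

The lower bound is equivalent to $\sum_k(8k-3)b_k>0$. This holds because $5b_1=245/46>3$.

The upper bound is equivalent to $\sum_{k\ge2}(k-1)b_k<1$. The recursion gives
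$$
b_2<0.522,\qquad b_3<0.158,\qquad b_4<0.034,\qquad b_5<0.006 .
$$
For $k\ge6$, the ratio of $(k-1)b_k$ to the preceding term is at most $\frac54\cdot\frac{49}{396}<\frac16$. Hence
$$
\sum_{k\ge2}(k-1)b_k<0.522+0.316+0.102+\tfrac65\cdot0.024<0.97 . \qquad\blacksquare
$$

## Appendix B. Proof of Lemma 5.3

Let $\Lambda\to\infty$ and $m=\lceil\exp((\frac12+\frac\beta4)\Lambda^2)\rceil$. Take $m$ copies of $x_0=0$ and the two points
$$
x_1=\Lambda+v,\qquad x_2=x_1+\rho/\Lambda .
$$
All estimates below are uniform for $(v,\rho)$ in compact subsets of $\mathbb R\times(0,\infty)$.

For $j=1,2$ we have $\mathbf K_{0j}=e^{-\Lambda^2/2+O(\Lambda)}$, so $m\mathbf K_{0j}\to\infty$. Therefore $q_0\sim m$, $q_j\sim m\mathbf K_{0j}$, and
$$
\theta:=(q_1/q_2)^\beta\to e^{\beta\rho}.
$$
The probability of a step from $x_j$ to the origin is at most $m\mathbf K_{0j}(q_j/q_0)^\beta=e^{-\beta\Lambda^2/4+O(\Lambda)}$. The probability of a step from the origin to $x_j$ is at most $\mathbf K_{0j}(q_0/q_j)^\beta/m=O(1/m)$.

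Put $k=e^{-\rho^2/(2\Lambda^2)}$. Up to errors smaller than every power of $1/\Lambda$,
$$
y_0=0,\qquad y_1=x_1+\frac\rho\Lambda\,\frac{\theta k}{1+\theta k},\qquad y_2-y_1=\frac\rho\Lambda\,\frac{\theta(1-k^2)}{(\theta+k)(1+\theta k)} .
$$
Consequently, locally uniformly,
$$
H_\Lambda(v,\rho):=\big(y_1-y_0-\Lambda,\ \Lambda^3(y_2-y_1)\big)\to(v,G(\rho)),\qquad G(\rho)=\frac{\rho^3}{4\cosh^2(\beta\rho/2)} .
$$

The function $G$ tends to zero at $0$ and at $\infty$, and $(\log G)'=3/\rho-\beta\tanh(\beta\rho/2)$ is strictly decreasing. So there are $\rho_1\ne\rho_2$ with $G(\rho_1)=G(\rho_2)$ and with $G'\neq0$ at both. By stability of the Brouwer degree, for large $\Lambda$ the map $H_\Lambda$ takes the value $(0,G(\rho_1))$ both near $(0,\rho_1)$ and near $(0,\rho_2)$.

The two corresponding datasets have images that agree up to translation. Translating one of the datasets makes the images equal. Their smallest nonzero gaps $x_2-x_1$ differ, so they are not reorderings of one another. ∎
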